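\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\tp}{^{\top}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\newcommand{\cloak}{\textit{ArrowCloak}}
\newcommand{\revelio}{\textit{ArrowRevelio}}
\newcommand{\sieve}{\textit{ArrowSieve}}
\newcommand{\bh}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}
\title{Any Strength, Almost Any Rank: A Recovery Threshold for ArrowCloak-Type Masking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cloak{} protects a fine-tuned $d\times n$ weight matrix on an untrusted GPU by scaling its columns, adding a low-rank mask, and permuting the result. Liu et al.\ attacked it with \revelio{} and proved that the permutation is recovered, under a margin condition, when the mask has rank one and dominates the spectrum.

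We remove both restrictions on the mask. For Gaussian weights and mask coefficients, with $d\le n$ and fixed noise level and scale range, our polynomial-time attack \sieve{} recovers the permutation exactly, whatever the singular values of the mask. If the rank-$r$ mask basis is independent of the weights, it succeeds once $(d-r)(n-r)\gtrsim n\log n$, and we prove that this order is optimal for every attacker. For \cloak{}'s weight-dependent basis, it succeeds up to rank $d-O(\log n)$ on wide layers, which is again optimal, and up to rank $n-O((n^2\log n)^{1/3})$ on square layers. We also give a deterministic guarantee for arbitrary weights that does not involve the strength of the mask.
\end{abstract}

\section{Introduction}

A model owner who deploys on a user's device can keep secrets in a trusted execution environment (TEE), but must send the large matrix products to a GPU that the user can inspect. Wang et al.~\cite{arrows} showed that scaled and permuted weight columns can be matched to the public checkpoint from which the model was fine-tuned. Their defense, \cloak{}, adds a shared low-rank mask to prevent this matching.

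Liu et al.~\cite{revelio} broke the defense with \revelio{}, which estimates the mask subspace by singular value decomposition (SVD), projects it out, and solves an assignment problem. Their explicit guarantee concerns a rank-one mask that dominates the spectrum. For rank $r$ they outline an extension under an eigengap, and they list weak mask directions and large rank as failure conditions. Later attacks use several releases of one matrix~\cite{collapse}, or analyze reconstruction once the discrete key is known~\cite{fitting}. A defender could therefore still hope to hide the permutation by raising the rank or by leaving no gap in the spectrum.

We show that the absence of a gap gives no protection, and we determine how large the rank must be. Our attack, \sieve{}, never estimates the mask subspace. It learns a regularized inverse covariance from some exposed columns and uses it to match the others. In the Gaussian model of Section~\ref{sec:model}, it recovers the whole permutation whenever
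\begin{equation}\label{eq:main}
\kappa\,(d-r)(n-r)\ \ge\ c_\star\,p^2(1+\sigma^2)\,n\log n .
\end{equation}
Here $c_\star$ is a universal constant, $p$ bounds the ratio between column scales, and $\sigma$ is the relative size of the fine-tuning residual. The factor $\kappa$ is $1$ for a mask basis independent of the weights and $1-r/n$ for \cloak{}'s basis. Table~\ref{tab:results} compares this condition with our lower bound.

\begin{table}[t]
\caption{Order of $d-r$ needed for recovery at every mask strength, with $p$ and $\sigma>0$ fixed. Wide means $n/d\ge1+\Omega(1)$.}
\label{tab:results}
\centering
\begin{tabular}{lcc}
\toprule
 & Wide & Square\\
\midrule
Sufficient, independent basis & $\log n$ & $(n\log n)^{1/2}$\\
Sufficient, \cloak{} basis & $\log n$ & $(n^2\log n)^{1/3}$\\
Sufficient, column-blind basis & $\log n$ & $(n^3\log n)^{1/4}$\\
\midrule
Necessary, in each class & $\log n$ & $(n\log n)^{1/2}$\\
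\bottomrule
\end{tabular}
\end{table}

Our contributions are as follows:
\begin{itemize}
\item We prove exact recovery under \eqref{eq:main}, assuming neither a spectral gap nor a matching margin (Theorem~\ref{thm:main}).
\item We prove that a strong mask hides all but a vanishing fraction of the permutation when $(d-r)(n-r)=o(n\log n)$ (Theorem~\ref{thm:converse}). The bounds match up to constants for independent bases at all $d\le n$, and for all three classes on wide layers. For weight-dependent bases on square or nearly square layers, a gap remains.
\item For arbitrary weights and masks, we prove a margin condition that depends on the mask only through its row and column spaces (Theorem~\ref{thm:det}).
\end{itemize}
The paper is theoretical: we report no experiments and do not optimize constants.

\section{Low-Rank Weight Masking}
\label{sec:model}

We write $W$, $V$ and $Y$ for the public, victim and exposed weights in $\R^{d\times n}$, and $w_j,v_j,y_j$ for their columns. For an index set $S$, $V_S$ keeps the columns in $S$, and $C_S$ keeps the corresponding rows of a coefficient matrix $C$. The norm $\|\cdot\|$ is Euclidean or spectral. A \emph{standard Gaussian} matrix has independent $N(0,1)$ entries.

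\subsection{The Transformation}

The TEE releases
\begin{equation}\label{eq:model}
Y=(VD+BC\tp)\Pi ,
\end{equation}
where $D=\operatorname{diag}(p_1,\dots,p_n)$ is positive, $B\in\R^{d\times r}$ is the mask basis, and $C\in\R^{n\times r}$ has rows $c_j\tp$. The permutation matrix $\Pi$ sends column $i$ to position $\pi(i)$. The original \cloak{} has $r=1$ and $B=Vk$. Its rank-$r$ extension in~\cite{revelio} has $B=VK$.

\subsection{The Gaussian Model}

Let $1\le r<d\le n$. Suppose that $W$ and the residual $W-V$ are independent, with i.i.d.\ centered Gaussian entries whose standard deviations are in the ratio $1:\sigma$. A Gaussian residual is the premise of \cloak{}'s own security argument. Corresponding entries of $W$ and $V$ then have correlation $(1+\sigma^2)^{-1/2}$. After multiplying the matrices by constants, we may assume
\[
W=V+\sigma\Xi,\qquad 1\le p_j\le p,
\]
with $V$ and $\Xi$ standard Gaussian. The scales and the permutation are arbitrary and fixed. The matrix $C$ is standard Gaussian, and $(V,B)$, $\Xi$, $C$ are independent. We consider three classes of bases.

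\bh{Independent basis ($\kappa=1$).} $B$ is any matrix independent of $V$.

\bh{\cloak{} basis ($\kappa=1-r/n$).} $B=VK\Gamma$, where $K\in\R^{n\times r}$ is standard Gaussian and independent of $(V,\Xi,C)$, and $\Gamma$ is any fixed $r\times r$ matrix.

\bh{Column-blind basis ($\kappa=(1-r/n)^2$).} $(VO,B)$ has the law of $(V,B)$ for every orthogonal $O$.

\smallskip
The third class contains the first two. It also contains every function of $VV\tp$, such as the top $r$ left singular vectors of $V$ with any weights. No class restricts the singular values of $B$. Some may vanish, so $r$ need only be an upper bound on the rank.

\section{Reassessing the Spectral-Dominance Condition}
\label{sec:audit}

Put $X=VD$ and let $P$ project onto the orthogonal complement of the mask's column space. The \emph{oracle margin} of~\cite{revelio} is
\begin{equation}\label{eq:margin}
\mu_i=\cos(Pw_i,Px_i)-\max_{j\ne i}\cos(Pw_i,Px_j)\le2 .
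\end{equation}
For a rank-one mask $vq\tp$, the explicit condition in Appendix~A of~\cite{revelio} is
\begin{equation}\label{eq:old}
\mu_i>\frac8\rho\sqrt{\frac{2\delta}{\lambda_{\rm mask}}}\quad\text{for all }i .
\end{equation}
With tildes denoting centering across columns, $\lambda_{\rm mask}=\|\tilde q\|^2\|v\|^2$ and
$\delta=\|\tilde X\tilde X\tp+\tilde X\tilde qv\tp+v\tilde q\tp\tilde X\tp\|$. The number $\rho$ is the least value of $\|Pz\|/\|z\|$ over public and exposed columns $z$.

Replace $v$ by $\gamma v$ and suppose $\tilde X\tilde q\ne0$. The margins do not change. As $\gamma\to0$, the right side of \eqref{eq:old} grows like $1/\gamma$. As $\gamma\to\infty$, we have $\delta=\Theta(\gamma)$ and $\rho=O(1/\gamma)$, so it grows at least like $\sqrt\gamma$. Thus \eqref{eq:old} can hold only in a bounded window of mask strengths.

The upper end of this window reflects slack in the perturbation bound. The lower end is inherent to subspace estimation, since a very weak direction cannot be identified. Nor can the attacker choose between removing the mask and ignoring it: a rank-$r$ mask can contain strong, weak and intermediate directions at once.

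\section{\sieve{}: A Gap-Free Recovery Attack}

\subsection{Threat Model and Attack Overview}

\bh{Threat model.} As in~\cite{revelio}, the attacker holds $W$ and a single release $Y$, and makes no queries. It is given the rank bound $r$, but not $B$, $C$, $D$, $\sigma$, or the class of the basis.

\bh{Attack overview.} A mask direction strong enough to disturb matching also inflates the covariance of the exposed columns. A regularized inverse of that covariance therefore damps each direction according to its strength. We compute this filter on one set of columns and apply it to a held-out set, whose mask coefficients are independent of the filter. Set
\[
b=n-r,\quad m=\lfloor b/2\rfloor,\quad a=\min\{d-r,\lfloor b/16\rfloor\}.
\]
The attack uses only the first $d'=r+a$ rows of $W$ and $Y$. This restriction preserves each of the three classes.

\subsection{Learning the Filter}

Let $T$ be a set of $m$ exposed positions and $S$ its complement. Define
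\begin{equation}\label{eq:filter}
A=\bigl(I+Y_SY_S\tp/\lambda\bigr)^{-1},\qquad \frac a2-1\le\tr A\le\frac a2 ,
\end{equation}
where $\lambda>0$ is chosen, as a function of $Y_S$, to meet the trace constraint. Proposition~\ref{prop:dom} shows that $Y_S$ has rank $d'$ almost surely. Hence $\tr A$ increases continuously from $0$ to $d'$ with $\lambda$, and such a choice exists.

\subsection{Recovering the Hidden Permutation}

Divide the positions into blocks of size $\lfloor m/2\rfloor$, the last possibly smaller. For each pair of blocks, pad their union to a held-out set $T$ of size $m$. Using the filter for $T$, score public column $i$ against $j\in T$ by $w_i\tp Ay_j$.

Set $\widehat\pi(i)=j$ if $j$ has the strictly largest score for $i$ in every held-out set that contains $j$. Any two positions share a held-out set, so at most one $j$ qualifies. If none does, the attack reports failure.

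\subsection{Computational Complexity}

There are $O((n/b)^2)$ held-out sets. Each requires one SVD, a bisection for $\lambda$, and matrix products costing $O(n^2d)$. When $r/n$ is bounded away from one, the number of sets is constant.

\section{Recovery Guarantees and Failure Conditions}

We first bound the mask that passes through the filter, then bound the surviving signal from below in two ways. These estimates give the recovery theorem. The last subsection proves the lower bound.

Until that subsection we assume \eqref{eq:main} with $c_\star$ large, and all weight matrices have $d'$ rows. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants that do not depend on $c_\star$. Put
\[
\Lambda=\frac{n\log n}{b},\qquad \varepsilon^2=\frac{p^2(1+\sigma^2)\Lambda}{\kappa a}.
\]
Condition \eqref{eq:main} gives $b\ge16$, so $a\ge(d-r)/32$ and $\varepsilon^2\le32/c_\star$. In particular $b\ge a\ge\varepsilon^{-2}\log n$, and $n$ is large. We say \emph{w.h.p.}\ for probability $1-O(n^{-10})$.

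Relabel the exposed columns so that $\Pi=I$, fix one held-out set $T$, and define the \emph{signal level}
\[
\chi=\frac1m\tr(V_T\tp AV_T).
\]
Each of the following standard bounds holds w.h.p.~\cite{ledoux,ds}.
\begin{itemize}
\item[(F1)] For a Gaussian vector $z$ with any mean and covariance $\Sigma$, $\|z\|$ is within $O(\sqrt{\|\Sigma\|\log n})$ of $(\E\|z\|^2)^{1/2}$.
\item[(F2)] The singular values of a standard Gaussian $h\times s$ matrix, $h\le s$, are within $\sqrt h+O(\sqrt{\log n})$ of $\sqrt s$. In particular $\|V\|^2\le9n$.
\item[(F3)] If the law of a $k\times k$ matrix $M\succeq0$ is invariant under orthogonal conjugation and $x$ is a fixed unit vector, then $\sqrt{x\tp Mx}$ is within $O(\sqrt{\|M\|\log n/k})$ of $\sqrt{\tr M/k}$.
\end{itemize}
Bound (F3) is concentration on the sphere for $u\mapsto\|M^{1/2}u\|$, conditionally on the spectrum of $M$.

\subsection{Suppression of the Mask}

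The next proposition replaces spectral dominance. Its bounds do not depend on the sizes of the two summands. The proof adapts the random test vector argument of Sankar, Spielman and Teng~\cite{sst}; see also~\cite{bc}.

\begin{proposition}[Mask Suppression]\label{prop:dom}
Let $g\ge4$. Fix $\Omega_0\in\R^{h\times(h+g)}$ and $\Phi\in\R^{h\times l}$, at least one of rank $h$. Let $\Omega=\Omega_0+\Phi G\tp$ with $G$ standard Gaussian. Then $\Omega$ has rank $h$ almost surely, and with probability at least $1-2e^{-g/8}$ the matrix $M=\Phi\tp(\Omega\Omega\tp)^{-1}\Phi$ satisfies
\[
\tr M\lesssim l/g,\qquad \|M\|\lesssim(l+g)/g^2 .
\]
\end{proposition}

\begin{IEEEproof}
The rank claim holds because $\det(\Omega\Omega\tp)$ is a nonzero polynomial in $G$.

Fix a unit $u\in\R^l$ with $z=\Phi u\ne0$. Write $\Omega=\Omega'+z(Gu)\tp$, where the standard Gaussian vector $Gu$ is independent of $\Omega'$. Then
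\[
\frac1{u\tp Mu}=\min_{x\tp z=1}\|\Omega\tp x\|^2=\min_{x\tp z=1}\|Gu+(\Omega')\tp x\|^2 .
\]
This is the squared distance from $Gu\in\R^{h+g}$ to an independent affine subspace of dimension at most $h-1$. It stochastically dominates a chi-square variable with $g+1$ degrees of freedom. With $k=\lfloor g/4\rfloor\ge g/8$, it follows that
\begin{equation}\label{eq:moment}
\E(u\tp Mu)^k\le\prod_{t=1}^k\frac1{g+1-2t}\le(2/g)^k .
\end{equation}
This also holds when $\Phi u=0$. Minkowski's inequality gives $\E(\tr M)^k\le(2l/g)^k$.

Now average \eqref{eq:moment} over a uniform unit vector $u$. Keeping only the top eigenvalue of $M$, we have $\E_u(u\tp Mu)^k\ge\|M\|^k\,\E u_1^{2k}$, and
\[
\E u_1^{2k}=\prod_{t=0}^{k-1}\frac{2t+1}{l+2t}\ge\Bigl(\frac{k}{e(l+g)}\Bigr)^k .
\]
Hence $\E\|M\|^k\le(16e(l+g)/g^2)^k$. Markov's inequality gives each claimed bound with failure probability $e^{-k}$.
\end{IEEEproof}

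Condition on $(V,B)$ and apply the proposition to $Y_S=V_SD_S+BC_S\tp$, where $D_S$ is the $S\times S$ block of $D$. Here $g=b-m-a\ge b/4$. Since $A\preceq\lambda(Y_SY_S\tp)^{-1}$, w.h.p.
\begin{equation}\label{eq:leak}
\|B\tp AB\|\lesssim\lambda n/b^2 .
\end{equation}
Taking instead $\Omega=V$, $\Omega_0=0$ and $\Phi=I$ gives, w.h.p.,
\begin{equation}\label{eq:smin}
\lambda_{\min}(VV\tp)\gtrsim b^2/n .
\end{equation}

\subsection{Survival of the Signal}

The parameter $\lambda$ in \eqref{eq:leak} depends on the unknown mask. We do not need to estimate it, because the trace constraint ties it to the signal level.

\begin{proposition}[Self-Calibration]\label{prop:cal}
W.h.p., $\lambda\lesssim p^2b\chi/a$.
\end{proposition}

\begin{IEEEproof}
Condition on $C$. Let $[U_1,U_2]$ be an orthogonal matrix of order $n-m$ in which the $r$ columns of $U_1$ span $\col(D_S^{-1}C_S)$. Then
\[
Y_SD_S^{-1}[U_1,U_2]=[Y_1,\ V_SU_2],
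\]
where $Y_1=V_SU_1+BC_S\tp D_S^{-1}U_1$ has $r$ columns. As a function of $Y_1$, choose $F\in\R^{d'\times a}$ with orthonormal columns and $F\tp Y_1=0$. Put
\[
Z=F\tp[V_SU_2,\ V_T]\in\R^{a\times b},\qquad Z_T=F\tp V_T .
\]
Rotating the $b$ columns $[V_SU_2,V_T]$ while fixing $V_SU_1$ and $B$ preserves the joint law and does not change $F$. So the law of $Z$ is invariant under right rotations.

Consequently $Z$ has the law of $(ZZ\tp)^{1/2}(GG\tp)^{-1/2}G$, with $G$ an independent standard Gaussian $a\times b$ matrix. Since $a\le m/4$ and $m\ge b/4$, (F2) applied to $G$ and to its last $m$ columns shows that w.h.p.
\begin{equation}\label{eq:frame}
Z_TZ_T\tp\succeq c\,ZZ\tp
\end{equation}
for a universal $c>0$.

Next, $F\tp Y_SY_S\tp F\preceq p^2F\tp Y_SD_S^{-2}Y_S\tp F\preceq p^2ZZ\tp$. With $R=(I+p^2ZZ\tp/\lambda)^{-1}$, we obtain
\[
A\succeq F(F\tp A^{-1}F)^{-1}F\tp\succeq FRF\tp .
\]
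The first inequality holds because multiplying the middle matrix on both sides by $A^{-1/2}$ gives a projector. Thus $\tr R\le\tr A\le a/2$, and by \eqref{eq:frame},
\begin{align*}
m\chi&\ge\tr(RZ_TZ_T\tp)\ge c\tr(RZZ\tp)\\
&=\frac{c\lambda}{p^2}(a-\tr R)\ge\frac{c\lambda a}{2p^2}.
\end{align*}
Since $m\le b$, the claim follows.
\end{IEEEproof}

The second bound is the only step that distinguishes the three classes of bases.

\begin{proposition}[Signal Level]\label{prop:sig}
W.h.p., $\chi\gtrsim\kappa a$.
\end{proposition}

\begin{IEEEproof}
We use $0\preceq A\preceq I$ and $\tr A\ge a/4$ throughout.

\bh{Independent basis.} Given $A$, the matrix $A^{1/2}V_T$ is Gaussian, and its covariance has norm at most $1$ and trace at least $ma/4$. By (F1), $m\chi\gtrsim ma$.

\bh{\cloak{} basis.} Here $Y_S=VH$, where $H=D_{:,S}+K\Gamma C_S\tp$ has $n$ rows and $n-m$ columns. Let $Q$ project onto $\col(H)^\perp$. For $j\in T$, row $j$ of $H$ is $(\Phi k_j)\tp$, where $\Phi=C_S\Gamma\tp$ and $k_j\tp$ is row $j$ of $K$. Let $H_j$ be $H$ without this row.

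Given $C$, Proposition~\ref{prop:dom} applies to $\Omega=H_j\tp$ with $g=m-1$, because the summand coming from $D$ still has rank $n-m$. So w.h.p.\ $M_j=\Phi\tp(H_j\tp H_j)^{-1}\Phi$ has trace $O(n/b)$ and norm $O(n/b^2)$. It is independent of $k_j$. The Sherman--Morrison formula and (F1) give
\[
\frac1{Q_{jj}}=1+k_j\tp M_jk_j\lesssim\frac nb+\frac{n\log n}{b^2}\lesssim\frac1\kappa .
\]
Hence $\tr Q_{TT}\gtrsim\kappa m$.

Now condition on $K$, $C$ and $V(I-Q)$. These determine $A$ and leave $VQ$ Gaussian with independent $N(0,Q)$ rows. So $A^{1/2}V_T$ is Gaussian, with some mean and with covariance $Q_{TT}\otimes A$. This covariance has norm at most $1$ and trace $\gtrsim\kappa ma\ge\varepsilon^{-2}\log n$. By (F1), $m\chi\gtrsim\kappa ma$.

\bh{Column-blind basis.} We show that a column in $S$ cannot retain much more energy than a held-out column. Fix $i\in S$. Deleting $y_i$ from $Y_S$ at fixed $\lambda$ adds to $A$ a positive semidefinite matrix of rank and norm at most one. Increasing $\lambda$ increases the filter further. So the filter $A_i$ built from $Y_{S\setminus\{i\}}$ with trace exactly $a/2+1$ satisfies
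\[
A_i\succeq A,\qquad \tr(A_i-A)\le2 .
\]
Let $T'=T\cup\{i\}$ and $M=V_{T'}\tp A_iV_{T'}$. Since $A_i$ is a function of $(V_{S\setminus\{i\}},B,C)$, the law of $M$ is invariant under conjugation. W.h.p.\ $\|M\|\le9n$ and $\tr M\le m\chi+27n$. By (F3),
\[
v_i\tp Av_i\le v_i\tp A_iv_i\le2\chi+O(\Lambda).
\]
Summing over $S$ and adding the columns in $T$ gives $\tr(V\tp AV)\le n(2\chi+O(\Lambda))$. On the other hand, \eqref{eq:smin} gives $\tr(V\tp AV)\gtrsim ab^2/n=\kappa an$. Since $\Lambda\le\varepsilon^2\kappa a$, the claim follows for small $\varepsilon$.

In the last two cases we used (F1) or (F3) at most $n$ times. Enlarging their constants keeps the total failure probability $O(n^{-10})$.
\end{IEEEproof}

\subsection{Recovery of the Permutation}

\begin{theorem}[Gap-Free Permutation Recovery]\label{thm:main}
There is a universal constant $c_\star$ with the following property. In the model of Section~\ref{sec:model}, let $B$ belong to any of the three classes, with the corresponding $\kappa$. If \eqref{eq:main} holds, then \sieve{} returns $\widehat\pi=\pi$ with probability at least $1-n^{-2}$.
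\end{theorem}

\begin{IEEEproof}
Let $\xi_i$ be column $i$ of $\Xi$. For $i,j\in T$,
\begin{equation}\label{eq:score}
w_i\tp Ay_j=p_j\,v_i\tp Av_j+\sigma p_j\,\xi_i\tp Av_j+w_i\tp ABc_j .
\end{equation}
Proposition~\ref{prop:sig} and the definition of $\varepsilon$ give
\begin{equation}\label{eq:small}
p^2(1+\sigma^2)\Lambda\lesssim\varepsilon^2\chi .
\end{equation}
We estimate the three terms of \eqref{eq:score}, each w.h.p.

\bh{Victim term.} The filter is a function of $(V_S,B,C_S)$, so the law of $V_T\tp AV_T$ is invariant under conjugation. Its norm is at most $9n$. Apply (F3) to $e_i$ and, for $i\ne j$, to $(e_i\pm e_j)/\sqrt2$. By polarization and \eqref{eq:small},
\[
p\,\bigl|v_i\tp Av_j-\chi\mathbf 1_{i=j}\bigr|\lesssim p(\sqrt{\chi\Lambda}+\Lambda)\lesssim\varepsilon\chi .
\]
In particular $v_j\tp Av_j\le2\chi$.

\bh{Residual term.} Given $(V,B,C)$, this term is a centered Gaussian with variance $\sigma^2p_j^2\|Av_j\|^2\le2\sigma^2p^2\chi$. Since $\log n\le\Lambda$, it is $O(\varepsilon\chi)$ by \eqref{eq:small}.

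\bh{Mask term.} Because $j$ is held out, $c_j$ is independent of $(w_i,A,B)$. The term is therefore a conditionally centered Gaussian with variance
\[
\|B\tp Aw_i\|^2\le\|B\tp AB\|\;w_i\tp Aw_i .
\]
By \eqref{eq:leak} and Proposition~\ref{prop:cal}, $\|B\tp AB\|\lesssim p^2n\chi/(ab)$. By (F1), $\xi_i\tp A\xi_i\lesssim a$. Proposition~\ref{prop:sig} then gives
\[
w_i\tp Aw_i\lesssim\chi+\sigma^2a\lesssim(1+\sigma^2)\chi/\kappa .
\]
The variance is thus $O(\varepsilon^2\chi^2/\log n)$, and the term is $O(\varepsilon\chi)$.

\smallskip
For large $c_\star$ we conclude that
\[
\bigl|w_i\tp Ay_j-p_j\chi\mathbf 1_{i=j}\bigr|<\chi/2 .
\]
There are at most $n^2$ held-out sets and $n^2$ pairs, so this holds for all of them with probability $1-O(n^{-6})\ge1-n^{-2}$. Since $p_i\ge1$, the true partner of $w_i$ has the strictly largest score in every held-out set containing it. The attack therefore selects it.
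\end{IEEEproof}

If $d>n$, discarding rows gives the same theorem with $d$ replaced by $n$. We do not claim optimality in that case.

\subsection{Failure Conditions for Every Attacker}

A very strong mask leaves only a $(d-r)\times(n-r)$ block of the weights visible. We show that this block must carry the entropy of the permutation. Here all $d$ rows are retained, and still $b=n-r$.

\begin{theorem}[Impossibility of Recovery]\label{thm:converse}
Let $1\le r<d\le n$, $\sigma>0$ and $D=I$, and let $\pi$ be uniform and independent of all other variables. Let $B=\gamma B_0$, where either $B_0$ is an independent standard Gaussian matrix or $B_0=VK$. For $2\le k\le n$, let $\beta_k(\gamma)$ be the largest probability with which a permutation computed from $(W,Y)$ agrees with $\pi$ in at least $k$ places. Then
\[
\limsup_{\gamma\to\infty}\beta_k(\gamma)\le\frac{\mathcal I+\log2}{\log k!},
\]
where $\mathcal I=\frac12(d-r)(n-r)\log\bigl(10(1+\sigma^{-2})\bigr)$.
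\end{theorem}

\begin{IEEEproof}
Absorb $\Pi$ into $C$, which remains standard Gaussian and independent of the rest. Then $Y=Z+\gamma L$ with $Z=V\Pi$ and $L=B_0C\tp$.

\bh{The strong-mask limit.} Divide each $d\times n$ matrix $M$ into four blocks with $M_{11}$ of size $r\times r$. Write $M_*=(M_{11},M_{12},M_{21})$ and $\psi(M_*)=M_{21}M_{11}^{-1}M_{12}$. Almost surely $L_{22}=\psi(L_*)$. With $t=1/\gamma$, observing $Y$ is equivalent to observing
\begin{align*}
tY_*&=L_*+tZ_*,\\
Y_{22}-\psi(Y_*)&=Z_{22}-\frac{\psi(L_*+tZ_*)-\psi(L_*)}t .
\end{align*}

Fix $\pi$. The tuple $(W,Z,B_0,C)$ has a Lebesgue density; for $B_0=VK$ this uses $VV\tp\succ0$. The map from $(B_0,C)$ to $L_*$ together with the top $r\times r$ block of $B_0$ is a diffeomorphism between open sets of full measure. Hence $(W,Z_*,Z_{22},L_*)$ has a density $f$.

Let $\Psi_t$ replace the coordinates $L_*$ and $Z_{22}$ by the two displayed expressions. It is a composition of two shears, so it preserves Lebesgue measure. As $t\to0$, $\Psi_t^{-1}\to\Psi_0^{-1}$ almost everywhere. Here $\Psi_0$ is the shear that replaces $Z_{22}$ by
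\begin{equation}\label{eq:schur}
\begin{bmatrix}-L_{21}L_{11}^{-1}&I\end{bmatrix}Z\begin{bmatrix}-L_{11}^{-1}L_{12}\\ I\end{bmatrix},
\end{equation}
as one sees by differentiating $\psi$. It follows that $f\circ\Psi_t^{-1}\to f\circ\Psi_0^{-1}$ in $L^1$. For a continuous density this is Scheff\'e's lemma, and the general case follows by $L^1$ approximation.

The observation thus converges in total variation, for each $\pi$, to the triple consisting of $W$, $L_*$ and \eqref{eq:schur}. The outer factors of \eqref{eq:schur} annihilate $L$. Let $U_B$ and $U_C$ be orthonormal bases of $\col(B_0)^\perp$ and $\col(C)^\perp$. The limit is then a function of $(W,B_0,C)$ and
\[
\Delta=U_B\tp V\Pi U_C\in\R^{(d-r)\times b}.
\]

\bh{Information in the limit.} Let $\mathcal S=(W,B_0,C)$, and include $K$ in $\mathcal S$ when $B_0=VK$. Since $\mathcal S$ is independent of $\pi$,
\[
I(\pi;\mathcal S,\Delta)\le h(\Delta)-h(\Delta\mid\mathcal S,\pi),
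\]
where $h$ is differential entropy. Let $\tau=\sigma^2/(1+\sigma^2)$ be the variance of an entry of $V$ given $W$. Put $N=(d-r)b$, and let $h_0$ be the entropy of $N$ independent standard Gaussians. For independent $B_0$, the two entropies are $h_0$ and $h_0+\frac N2\log\tau$, and their difference is at most $\mathcal I$.

For $B_0=VK$, let $U_K$ be an orthonormal basis of $\col(K)^\perp$. Since $U_B\tp VK=0$,
\[
\Delta=(U_B\tp VU_K)J,\qquad J=U_K\tp\Pi U_C\in\R^{b\times b}.
\]
Given $K$, the matrix $VU_K$ is independent of $VK$. So $U_B\tp VU_K$ is standard Gaussian given $(K,B_0,C,\pi)$, and it has independent Gaussian entries of variance $\tau$ once $W$ is also given. Moreover $\E\|J\|_F^2=b^2/n$. The Gaussian maximum-entropy bound and a change of variables give
\begin{align*}
h(\Delta)&\le h_0+\tfrac N2\log(b/n),\\
h(\Delta\mid\mathcal S,\pi)&=h_0+\tfrac N2\log\tau+\tfrac{d-r}2\,\E\log\det(JJ\tp).
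\end{align*}

The subspace $\col(K)^\perp$ is uniform. Hence the singular values of $J$ are distributed as those of $(GG\tp)^{-1/2}G_1$, where $G$ is standard Gaussian of size $b\times n$ and $G_1$ consists of its first $b$ columns. By concavity, $\E\log\det(GG\tp)\le b\log n$.

The determinant of $G_1G_1\tp$ is a product of chi-square variables with $l=1,\dots,b$ degrees of freedom. By concavity again, the $l$th has expected logarithm at least $\log l+\E\log z^2\ge\log l-1.28$, where $z\sim N(0,1)$. Since $\log b!\ge b\log b-b$,
\[
\E\log\det(JJ\tp)\ge b\log(b/n)-2.28\,b .
\]
As $e^{2.28}<10$, we again get $I(\pi;\mathcal S,\Delta)\le\mathcal I$.

\bh{Fano's inequality.} A guess independent of $\pi$ agrees with it in at least $k$ places with probability at most $\binom nk(n-k)!/n!=1/k!$. By data processing applied to this event, an estimator with success probability $\beta$ in the limit satisfies $\beta\log k!-\log2\le\mathcal I$. Convergence in total variation transfers the bound uniformly over estimators.
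\end{IEEEproof}

Fix $\sigma>0$ and $\alpha\in(0,1]$, and take $k=\lceil\alpha n\rceil$. If $(d-r)(n-r)=o(n\log n)$, the bound tends to zero. Together with Theorem~\ref{thm:main}, this gives Table~\ref{tab:results}, because $\kappa$ and $(n-r)/n$ are bounded below on wide layers.

\section{Security Implications}

\bh{Shaping the mask.} Theorem~\ref{thm:main} is uniform over the singular values of $B$. In its range, the defender cannot hide the permutation by weakening the mask, by letting its spectrum decay smoothly, or by aligning it with the leading singular vectors of the victim.

\bh{Raising the rank.} Fix $p$ and $\sigma$, and let $d/\log n\to\infty$. If $r\le(1-\alpha)d$, the left side of \eqref{eq:main} is at least $\alpha^4dn$ in every class. A mask that resists the attack must therefore have rank $(1-o(1))d$. With dense factors, the TEE then spends $r(d+n)\ge(1-o(1))dn$ multiplications per input, as many as evaluating the layer itself. This agrees with the near-perfect matching that Liu et al.\ observed at $r=512$, $d=768$, although our constants do not certify that experiment.

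\bh{Scope.} Our results concern the permutation. Reconstruction of the victim's function can degrade at ranks where matching still succeeds~\cite{revelio}. Theorems~\ref{thm:main} and~\ref{thm:converse} also assume Gaussian weights and coefficients. Trained weights and the integer coefficients of the released implementation fall under the Appendix, which requires a margin condition.

\section{Related Work}

The closest work is that of Liu et al.~\cite{revelio}, from which we take the threat model, the rank-$r$ extension and the oracle margin. Zhou et al.~\cite{collapse} attack a broader family of obfuscations using several releases and labeled data. G.~Liu et al.~\cite{fitting} describe the first-order reconstruction error once the discrete key is correct; their theorem does not cover finding that key. The layerwise SVD analysis in~\cite{reuse} assumes that the weakest mask direction dominates the update.

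Without a mask or scales, our model is Gaussian database alignment~\cite{dck}. Schwengber and Oliveira~\cite{so} match after whitening a known noise covariance. Wang and Hu~\cite{wh} obtain sharp thresholds for unknown Gaussian laws in dimensions up to order $\sqrt{n\log n}$, using decoders that search over matchings. Our model is more structured, but allows all $d\le n$, unknown column scales, and a mask that depends on the data. The block $\Delta$ resembles shuffled regression with several responses~\cite{zsl}, with the difference that our attacker is given neither $U_B$ nor $U_C$.

Inverting a covariance learned from separate samples is a classical way to cancel interference in adaptive arrays~\cite{rmb}. Controlling a residual instead of a subspace angle, and so avoiding a spectral gap, is familiar from randomized low-rank approximation~\cite{hmt}. To our knowledge, the matching guarantee uniform over mask strengths and the threshold in $(d-r)(n-r)$ are new.

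\section{Conclusion}

Recovering the permutation behind a low-rank mask does not require identifying the mask. In the Gaussian model, a held-out filter succeeds at every mask strength. It attains the optimal order of $d-r$ on wide layers and, for independent bases, at all $d\le n$. For \cloak{}'s basis on square layers, the critical order of $n-r$ lies between $(n\log n)^{1/2}$ and $(n^2\log n)^{1/3}$, and we leave its exact value open.

\section*{Ethics Considerations}
This is a mathematical analysis of a published scheme for which practical attacks are already public. No deployed system, proprietary model or personal data was used.

\appendices
\section{Matching Stability for Arbitrary Weights}

We now drop all distributional assumptions. Let $Y=(X+L)\Pi$, where $X=VD$, the columns of $W$ and $X$ are nonzero, and $L$ is any matrix. Let $P$ project onto $\col(L)^\perp$. Let $\rho_0$ be the least value of $\|Pz\|/\|z\|$ over the columns $z$ of $W$ and $X$, and assume $\rho_0>0$. With $L^+$ the pseudoinverse, put
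\[
\nu=\max_j(L^+L)_{jj},\qquad \zeta=\frac{\sqrt\nu\,\|X\|}{\min_j\|x_j\|}.
\]
The numbers $\rho_0$ and $\zeta$, like the margins $\mu_i$ of \eqref{eq:margin}, depend on $L$ only through its row and column spaces.

\begin{theorem}[Strength-Independent Matching]\label{thm:det}
Let $t\ge1$, $\eta=t\|X\|$ and $A=(I+YY\tp/\eta^2)^{-1}$. If
\begin{equation}\label{eq:det}
\mu_i>4(1-\rho_0^2)+\frac8{\rho_0}\Bigl(\frac1t+t\zeta\Bigr)\quad\text{for all }i,
\end{equation}
then $\pi$ is the unique optimal assignment for the scores $\cos(Aw_i,Ay_j)$.
\end{theorem}

\begin{IEEEproof}
Take $\Pi=I$ and set $A_0=(I+LL\tp/\eta^2)^{-1}$. The resolvent identity gives
\[
A-A_0=-\eta^{-2}A(YX\tp+XL\tp)A_0 .
\]
Both $\|AY\|$ and $\|A_0L\|$ are at most $\eta/2$, so $\|A-A_0\|\le1/t$.

Column $j$ of $L$ is $l_j=L(L^+Le_j)$, and $\|L^+Le_j\|\le\sqrt\nu$. Hence $\|A_0l_j\|\le\eta\sqrt\nu/2$ and $\|L\tp A_0l_j\|\le\eta^2\sqrt\nu$. The same identity now yields
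\[
\|Al_j\|\le\bigl(\tfrac12\eta+\tfrac14\|X\|+\|X\|\bigr)\sqrt\nu\le2\eta\sqrt\nu .
\]
Since $\|A_0z\|\ge\|Pz\|$ for every $z$, we obtain
\[
\frac{\|Aw_i-A_0w_i\|}{\|A_0w_i\|}\le\frac1{t\rho_0},\quad
\frac{\|Ay_j-A_0x_j\|}{\|A_0x_j\|}\le\frac{1/t+2t\zeta}{\rho_0}.
\]
Both ratios are below one, by \eqref{eq:det} and $\mu_i\le2$. Passing to unit vectors at most doubles a relative error. So $\cos(Aw_i,Ay_j)$ is within $4(1/t+t\zeta)/\rho_0$ of $\cos(A_0w_i,A_0x_j)$.

For a column $z$ of $W$ or $X$, we have $PA_0z=Pz$ and $\|A_0z\|\le\|z\|$. The unit vector along $A_0z$ is therefore the sum of a positive multiple of $Pz$, of length at least $\rho_0$, and a vector in $\col(L)$ of length at most $\sqrt{1-\rho_0^2}$. It follows that
\[
|\cos(A_0w_i,A_0x_j)-\cos(Pw_i,Px_j)|\le2(1-\rho_0^2).
\]

We finish as in Appendix~A of~\cite{revelio}. By \eqref{eq:det}, each score in row $i$ differs from its oracle value by less than $\mu_i/2$. The true partner is thus the strict maximum of every row, and $\pi$ is the unique optimum.
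\end{IEEEproof}

If $0<\zeta\le1$, the choice $t=\zeta^{-1/2}$ makes the last term of \eqref{eq:det} equal to $16\sqrt\zeta/\rho_0$. For the original \cloak{} mask $vq\tp$ with bounded $q_j$ and $\|q\|^2=\Omega(n)$, we have $\nu=O(1/n)$. If the columns of $X$ have comparable norms, then $\zeta=O(\|X\|/\|X\|_F)$, which is small when $X$ has large stable rank. We do not claim that \eqref{eq:old} implies \eqref{eq:det}. However, once \eqref{eq:det} holds for one mask strength, it holds for all of them, whereas \eqref{eq:old} is confined to the window found in Section~\ref{sec:audit}.

\end{document}
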